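# Exact Maximal Order Of Jarratt-Type Multi-Point Solvers For Two Nonlinear Equations, With Extensions To Larger Systems

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classifications: 65H10, 65Y20.*

**Abstract**

Sivakumar and Jayaraman obtained order $2k+4$ for nonlinear systems from one function value, two Jacobians at Jarratt's points and $k$ further function values. From the same evaluations, we construct a solver for smooth systems of $n\ge2$ equations whose order at a simple root is an explicit integer $\omega(k)$. It equals $2k+4$ for $k\le n$ and is larger for every $k>n$. For two equations it is proved that, for every $k$, no deterministic method without memory does better with these evaluations. The exact maximal orders are $4,6,8,12,20,31,47,73,114,\dots$. For $n\ge3$, maximality is proved when $k<2n$, and for all $k$ under an accuracy condition on the intermediate points. The results count evaluations and not arithmetic operations.

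## 1 Introduction

A basic question about iterative methods is how much accuracy can be drawn from a given set of evaluations. Let $G:\mathbb R^n\to\mathbb R^n$ be smooth and let $\alpha$ be a simple root, that is, $G(\alpha)=0$ with $G'(\alpha)$ nonsingular. Newton's method replaces an approximation $x$ by
$$\hat x=x-[G'(x)]^{-1}G(x)$$
and has order two. Methods of Jarratt's type [5] reach order four with one more Jacobian, evaluated at
$$y=x-\tfrac23[G'(x)]^{-1}G(x).$$
Sivakumar and Jayaraman [12, Theorem 4] appended $k$ steps to such a method and obtained order $2k+4$ from the data
$$G(x),\quad G'(x),\quad G'(y),\quad G(z_0),\dots,G(z_{k-1}).\tag{1}$$

Other uses of two Jacobians and $k+1$ function values are known. Madhu et al. [8] report order $3k+2$, and two consecutive cycles of Shamanskii's method [11] give $\lfloor(k+3)^2/4\rfloor$. In fixed dimension one may also continue with secant steps. For nodes in good position, their order per step is the positive root of $t^{n+1}=t^n+1$; see [4, 10].

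On the side of upper bounds, Brent, Winograd and Wolfe [1] settled the limiting order per evaluation for one equation in 1973. The exact order for a finite number of evaluations was the subject of the Kung–Traub conjecture [7], which Colbrook [3] proved in 2026. Castro Marín [2] proved the corresponding bound for systems by reduction to one equation. For the data (1) it gives order at most $2^{k+2}$.

In this paper we determine the exact maximal order for the data (1) when $n=2$, for every $k$. For larger $n$ we determine it when $k<2n$. In particular, the order $2k+4$ of [12] is the best possible for these data if and only if $k\le n$. For $n\ge3$ and $k\ge2n$ our solver still improves on [12], but its maximality is proved only under an additional condition.

The solver belongs to the tradition of interpolatory iterations with nodes in good position [4, 13]. For the upper bound we borrow from Colbrook [3] the idea of moving the root away from the zeros of Wronskians. The passage to a single counterexample follows [1, 3]. The new difficulty in several variables is that an evaluation far from the root can make the Wronskians degenerate.

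Section 2 presents the algorithm and some preliminaries. Its convergence is analysed in Section 3, and the upper bound is proved in Section 4. Efficiency is compared in Section 5, and Section 6 concludes.

## 2 New Algorithm and Preliminaries

Throughout, $n\ge2$ and norms are Euclidean. The norm of a polynomial is that of its coefficient vector. We write $A\lesssim B$ for $A=O(B)$, and $A\asymp B$ when both $A\lesssim B$ and $B\lesssim A$.

**Definition 1** *A Jarratt-type solver with $k$ additional values evaluates (1), in that order, and returns a new approximation. Each $z_j$, and the output, is an arbitrary fixed function of $x$ and the preceding answers.*

**Definition 2** *A rule $T$ has order at least $p$ if $|T(x)-\alpha|=O(|x-\alpha|^{p'})$ as $x\to\alpha$, for every $p'<p$, every $C^\infty$ map $G$ and every simple root $\alpha$. Its order is the supremum of such $p$.*

Put $N_d=\binom{n+d}{n}$ and $N_{-1}=0$. For $k\ge1$ let $d(k)$ be the integer $d\ge1$ with $N_{d-1}\le k<N_d$. Define $b(0)=4$ and, for $k\ge1$ and $d=d(k)$,
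$$b(k)=\begin{cases}0,&N_d-k>n,\\ 3,&N_d-k=1\text{ and }d\ge2,\\ 2,&\text{otherwise.}\end{cases}$$
With $\omega=0$ at negative integers, set
$$\omega(k)=b(k)+\sum_{d\ge0}\omega(k-N_d),\qquad k\ge0.\tag{2}$$
Then $\omega(k)=2k+4$ for $k\le n$, and $\omega(k)-\omega(k-1)\ge4$ for $k>n$. For $n<k<2n$,
$$\omega(k)=2k+4+(k-n)(k-n+1).$$

**New solver of order $\omega(k)$:**
Let $h=|x-\hat x|$, and stop if $h=0$. Choose an orthogonal matrix $U$ with first column $(x-\hat x)/h$. Using the first $n$ primes, put
$$v_j=U(2^j,3^j,5^j,\dots)^T,\qquad h_j=h|\log h|^{j+1},\qquad \rho_j=h_j^{\omega(j)}.$$
For $j=0,1,\dots,k$ perform the following steps.

1. Among the polynomial maps of degree at most $k+3$ that reproduce $G(x),G'(x),G'(y)$ and $G(z_0),\dots,G(z_{j-1})$, let $P_j$ be the one of least norm.
2. Starting from $\xi=x$, repeat $\xi\leftarrow\xi-[G'(x)]^{-1}P_j(\xi)$ exactly $\omega(j)$ times. Call the result $\xi_j$.
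3. If $j<k$, evaluate $G$ at $z_j=\xi_j+\rho_jv_j$. If $j=k$, return $\xi_k$.

The displacements $\rho_jv_j$ force the nodes into good position. The following known result is used in both main proofs.

**Theorem 1 (Kergin interpolation [6, 9])** *Let $f$ be of class $C^m$ on a closed ball, and let $m+1$ nodes in the ball be given, with repetitions allowed. There is a polynomial of degree at most $m$ which matches all derivatives of $f$ of order less than $s$ at each node of multiplicity $s$. Its norm is at most $C\|f\|_{C^m}$, where $C$ does not depend on the nodes.*

## 3 Analysis of Convergence

In this section $x\to\alpha$. Thus $h\asymp|x-\alpha|$, $\hat x-\alpha=O(h^2)$, $\rho_0=o(h^3)$ and $\rho_{l+1}=o(\rho_l)$.

**Lemma 1** *Let $0\le j\le k$, and suppose $z_l-\alpha=\rho_l(v_l+o(1))$ for $l<j$. Let $f$ be a scalar function, depending on $x$ but bounded in $C^{k+4}$ near $\alpha$, with*
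$$f(x)=0,\qquad\nabla f(x)=\nabla f(y)=0,\qquad f(z_l)=0\quad(l<j).$$
*Then $f(\alpha)=O\big(h_{j-1}^{\omega(j)}\big)$.*

**Proof.** Since $\nabla f$ vanishes at two points of the segment $[x,\hat x]$, it is $O(h^2)$ within distance $O(h^2)$ of $\hat x$. The rule $\int_0^1\psi\approx\frac14\psi(0)+\frac34\psi(\frac23)$ is exact for quadratics. Applied to the derivative of $f$ along the segment, it gives $f(\hat x)=O(h^4)$. Hence $f(\alpha)=O(h^4)$, which is the case $j=0$.

Let $j\ge1$ and $d=d(j)$, and use the columns of $U$ as coordinate axes. The value of a monomial at $v_l$ is the $l$th power of an integer that determines the monomial. By Vandermonde's determinant, a combination of $s$ given monomials is therefore bounded by a constant times its values at $s$ consecutive $v_l$.

Let $F_i$ be the homogeneous Taylor term of degree $i$ of $f$ at $\alpha$. Put $a_i=|F_i|$ for $i\le d$, $a_{d+1}=1$, and
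$$M_e(\rho)=\max_{e\le i\le d+1}a_i\rho^i,\qquad R_e=\rho_{j-N_e}.$$
We show by induction that
$$M_0(R_e)\lesssim M_{e+1}(R_e),\qquad0\le e<d.\tag{3}$$
Let $e\le d$, assume (3) for $e-1$ if $e>0$, and let $l<j-N_{e-1}$. For $i<e$,
$$a_i\rho_l^i\lesssim(\rho_l/R_{e-1})^{e-1}M_e(R_{e-1})\le(R_{e-1}/\rho_l)M_e(\rho_l)=o(M_e(\rho_l)).$$
So $f(z_l)=0$ gives
$$F_e(v_l)=o\big(M_e(\rho_l)/\rho_l^e\big)+O\big(M_{e+1}(\rho_l)/\rho_l^e\big).\tag{4}$$
Both quotients are nondecreasing in $\rho_l$. If $e<d$, use (4) for the $N_e-N_{e-1}$ indices $j-N_e\le l<j-N_{e-1}$. This yields $a_eR_e^e\le o(M_e(R_e))+O(M_{e+1}(R_e))$, and (3) follows.

By (3), $M_e(R_{e-1})/R_{e-1}^e\lesssim R_e\cdot M_{e+1}(R_e)/R_e^{e+1}$ for $1\le e<d$. Consequently, with $\mu=\max(a_d,R_{d-1})$,
$$|f(\alpha)|\lesssim R_0\cdots R_{d-1}\,\mu,\qquad a_i\lesssim\mu h^{3(d-i)}\quad(i<d).\tag{5}$$
In view of (2), it remains to prove $\mu\lesssim h^{b(j)}$. This is clear if $b(j)=0$. In the other cases we use (4) with $e=d$, which reads
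$$F_d(v_l)=o(\mu)+O(h^3),\qquad0\le l<j-N_{d-1}.\tag{6}$$
Write $X=x-\alpha=h(e_1+O(h))$, where $e_1$ is the first coordinate vector, and $Y=y-\alpha=X/3+O(h^2)$.

Suppose $b(j)=2$. In $3^d\nabla f(y)-\nabla f(x)=0$ the leading contributions of $F_{d+1}$ cancel. With (5) this leaves $2\nabla F_d(X)=O(\mu h^d+h^{d+1})$. So the $n$ coefficients of $F_d$ that occur in $\nabla F_d(e_1)$ are $o(\mu)+O(h^2)$. Since $N_d-j\le n$, equations (6) give the same bound for the other coefficients. Hence $\mu\lesssim h^2$.

Suppose $b(j)=3$. From $\nabla f(x)=0$ we get $\nabla F_{d+1}(X)=O(\mu h^{d-1}+h^{d+1})$. It follows that
$$F_i(Y)=3^{-i}F_i(X)+O(\mu h^{d+1}+h^{d+3}),\qquad i=d,d+1,d+2.$$
The equations $f(x)=X\cdot\nabla f(x)=Y\cdot\nabla f(y)=0$ now show that the sums
$$\sum_{i=d}^{d+2}F_i(X),\qquad\sum_{i=d}^{d+2}iF_i(X),\qquad\sum_{i=d}^{d+2}i3^{-i}F_i(X)$$
are $O(\mu h^{d+1}+h^{d+3})$. The first two linear forms have kernel spanned by $(1,-2,1)$, on which the third equals $4(d-1)3^{-d-2}\ne0$. Hence $F_d(e_1)=o(\mu)+O(h^3)$. Since $N_d-j=1$, equations (6) control the other coefficients, and $\mu\lesssim h^3$. ■

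**Theorem 2** *Let $G$ be of class $C^{k+4}$ near a simple root $\alpha$. For $E=|x-\alpha|$ small enough, the new solver is well defined and*
$$|\xi_k-\alpha|\le C\big(E\,|\log E|^k\big)^{\omega(k)}.$$
*Hence $\alpha$ is a point of attraction, and the order is at least $\omega(k)$.*

**Proof.** We prove $\xi_j-\alpha=O(h_{j-1}^{\omega(j)})$ by induction on $j$. The cases $l<j$ give $z_l-\alpha=\rho_l(v_l+o(1))$. By Theorem 1 with the nodes $x,x,y,y,z_0,\dots,z_{j-1}$, the map $P_j$ exists and has bounded norm. Lemma 1, applied to each component of $G-P_j$, gives $P_j(\alpha)=O(h_{j-1}^{\omega(j)})$.

Within distance $O(h)$ of $x$ we have $P_j'=G'(x)+O(h)$. So each repetition in step 2 turns an error $E'=O(h)$ into $O(hE'+|P_j(\alpha)|)$. After $\omega(j)$ repetitions the claim follows. ■

## 4 Maximal Order of Convergence

**Theorem 3** *A Jarratt-type solver with $k$ additional values has order at most $\omega(k)$ in each of the following cases:*

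*(a) $n=2$;*

*(b) $k<2n$;*

*(c) the rule producing $z_j$ has order greater than $\omega(j-1)$ whenever $n-1\le j\le k-n-1$.*

In case (b) the condition in (c) is empty. The new solver satisfies (c), since its $z_j$ has order at least $\omega(j)$. So the bound is attained in all three cases.

### 4.1 Moving the root

Let $G_0$ be a smooth map with $|G_0'-I|\le\frac12$ and with root $a$, where $|a|<\frac12$. Let $\chi$ be a smooth cutoff function, supported in the unit ball and equal to one near $a$. Fix a small $\theta>0$, and start the solver at distance $\varepsilon$ from $a$.

Constants may depend on $n,k,G_0,\chi,\theta$, but not on $\varepsilon$ or the nodes. We call $[A]=\log A/\log\varepsilon$ the *exponent* of $A$. Relations between exponents hold up to $O(1/|\log\varepsilon|)$, and this term is omitted.

Given a ball and boundedly many vector polynomials of bounded degree, the ball contains a *generic point*. By this we mean a point where the norm of each polynomial is $\gtrsim$ its supremum on any fixed dilate of the ball. To find one, rescale the ball, normalize the nonzero polynomials and maximize the product of their norms. The maximum is bounded below by compactness.

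We work with polynomials of degree at most $D$, where $D$ is large in terms of $k$. Put
$$K_{-1}=\{f:f(x)=0,\ \nabla f(x)=0\},\qquad K_0=\{f\in K_{-1}:\nabla f(y)=0\},$$
$$K_{j+1}=\{f\in K_j:f(z_j)=0\}\quad(j\ge0).$$
For such a space $K$ and a point $\zeta$ we use the following notation.

- $\kappa_\gamma(\zeta)\in K$ represents the functional $f\mapsto\partial^\gamma f(\zeta)$, and $\Omega_d=\bigwedge_{|\gamma|<d}\kappa_\gamma$.
- $Z_d(\zeta)$ consists of the $f\in K$ that vanish to order $d$ at $\zeta$, meaning that all derivatives of order less than $d$ vanish.
- $\sigma_{d,1}\ge\sigma_{d,2}\ge\cdots$ are the singular values of $f\mapsto(\partial^\gamma f(\zeta))_{|\gamma|=d}$ on $Z_d(\zeta)$.

For $N\ge1$, $d=d(N)$ and $\nu=N-N_{d-1}$, define
$$W_N(K,\zeta)^2=\sum_S\Big|\Omega_d\wedge\bigwedge_{\gamma\in S}\kappa_\gamma\Big|^2,$$
where $S$ runs over the sets of $\nu$ multi-indices of degree $d$. Then $W_N$ is the norm of a vector polynomial in $\zeta$, and $W_1$ is the largest value of $|f(\zeta)|$ for unit $f\in K$. Orthogonalization gives
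$$W_N\asymp|\Omega_d|\,\sigma_{d,1}\cdots\sigma_{d,\nu},\qquad W_{N+1}\asymp W_N\,\sigma_{d,\nu+1}.\tag{7}$$

We now construct roots $c_j$, starting from $c_{-1}=a$, and put $r_j=W_1(K_j,c_j)$. Note that $r_{-1}\asymp\varepsilon^2$. The requests for $G(x)$ and $G'(x)$ are answered from $G_0$. At step $j=-1,0,\dots,k-1$ the solver names its next evaluation, and this determines $K_{j+1}$. Choose $c_{j+1}\in B(c_j,\theta r_j)$ generic for $W_N(K_j,\cdot)$ and $W_N(K_{j+1},\cdot)$, $N\le k+7$, and also for $\zeta-z_j$ if $j\ge0$.

Take a unit $f\in K_j$ with $f(c_j)=r_j$. As $\theta$ is small, $f(c_{j+1})\ge r_j/2$. Replace the current map $G$ by
$$G-\chi f\,G(c_{j+1})/f(c_{j+1}),\tag{8}$$
and then answer the request. Earlier answers are preserved, the new root is $c_{j+1}$, and the coefficient of $\chi f$ has norm at most $4\theta$.

If $z_j$ lies outside the unit ball, or all of $K_j$ vanishes there, later corrections cannot affect its answer. In the definition of $K_{j+1}$ and in the estimates, we then replace $z_j$ by a point of the unit ball at distance at least $\frac14$ from $c_j$ where $K_j$ does not vanish.

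Since $r_j\le2r_{j-1}$, all the roots lie within $O(\varepsilon^2)$ of $\hat x$. The genericity of $c_j$ and of $c_{j+1}$ gives $W_N(K_j,c_j)\asymp W_N(K_j,c_{j+1})$ for $j\ge0$. Put
$$C_j(N)=[W_N(K_j,c_j)],\qquad m_j(N)=C_j(N)-C_j(N-1).$$
By (7), the numbers $m_j(N)$ with $N_{d-1}<N\le N_d$ are the exponents of the $\sigma_{d,i}$. So they are nonnegative and nondecreasing in that range, and interlacing of singular values gives
$$m_{j+1}(N)\le m_j(N+1),\qquad N_{d-1}<N<N_d.\tag{9}$$
The first sentence of the proof of Lemma 1 shows that $m_j(2)\ge2$.

**Lemma 2** *We have $C_0(N)\le b(0)+\dots+b(N-1)$. For $0\le j\le n-2$ there is $g\in K_j$ with $|g|\lesssim1$, $g(y)=g(c_{j+1})=0$ and $|\nabla g(c_{j+1})|\gtrsim\varepsilon^2$.*

**Proof.** Use orthogonal coordinates $(t,s)\in\mathbb R\times\mathbb R^{n-1}$ with $x=0$, $\hat x=(h,0)$ and $y=(\frac23h,0)$, where $h\asymp\varepsilon$. The following polynomials belong to $K_0$. The lowest Taylor term of each at $\hat x$ is a monomial in $(t-h,s)$ whose coefficient has the exponent shown.

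| Polynomial | Exponent |
|---|---|
| $t^2(t-\frac23h)^2$ | 4 |
| $t^2(t-h)$ | 2 |
| $t^2(t-h)^i\big(t-\frac23h+\frac h{3i-3}\big)$, $i\ge2$ | 3 |
| $s_l\,t(t-\frac23h)(t-h)^i$, $i\ge0$ | 2 |
| $s^\gamma(t-h)^i$, with $s^\gamma$ of degree at least 2 | 0 |

Every monomial occurs once. In degree $d$ the exponents, in increasing order, are $b(N_{d-1}),\dots,b(N_d-1)$. By (7) the asserted bound holds at $\hat x$, and by genericity it holds at $c_0$.

Next subtract from each $s_lt(t-\frac23h)$ the bounded multiple of $t^2(t-\frac23h)^2$ that makes it vanish at $c_{j+1}$. Its gradient there is $\frac13h^2\nabla s_l+O(h^3)$. Some unit combination of these $n-1$ polynomials vanishes at $z_0,\dots,z_{j-1}$. ■

### 4.2 The effect of one evaluation

Fix $j\ge0$, and write $K=K_j$, $K'=K_{j+1}$, $z=z_j$, $c=c_{j+1}$, $r=r_j$ and
$$\varrho=\theta r_{j-1},\qquad R=|z-c_j|+\theta r\asymp|z-c|,\qquad q=\max([R],2)\le[r].$$
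Let $u=\kappa_0(z)/|\kappa_0(z)|$, so that $K'$ is the orthogonal complement of $u$ in $K$. Let $\sigma_d=\sigma_{d,1}$ at $c$, and let $\delta_d$ be the length of the projection of $u$ on $Z_d(c)$. Then
$$\delta_d=W_N(K',c)/W_N(K,c)\quad\text{for }N=N_{d-1}.\tag{10}$$
Call step $j$ *near* if $R\le\eta\varrho$ and *far* otherwise, where $\eta>0$ is a small constant. At a far step $q\le[r_{j-1}]$.

**Lemma 3** *For $d\ge1$ there is a polynomial $\varphi_d$ of degree at most $d+2$ and of bounded norm, vanishing to order $d$ at $c$, with $\nabla\varphi_d(y)=0$ and $|\varphi_d(z)|\gtrsim\varepsilon^{dq+1}$.*

**Proof.** Let $\ell$ be affine with $\ell(c)=0$ and $|\nabla\ell|=1$. The polynomial
$$\ell^e\big((e+1)\ell(y)-e\ell\big)\tag{11}$$
has zero gradient at $y$. For a suitable $\ell$, its modulus at $z$ is $\gtrsim R^e|A_e|$, where $A_e=(e+1)(y-c)-e(z-c)$. If $|A_d|\ge|y-c|/(2d+2)$, take $e=d$. Otherwise $R\gtrsim\varepsilon$, and the identity $(d+1)A_d-dA_{d+1}=y-c$ gives $|A_{d+1}|\gtrsim\varepsilon$. Then $e=d+1$ gives the lower bound $\varepsilon^{d+2}\ge\varepsilon^{dq+1}$. ■

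If $f\in K$ and $\nabla\varphi(y)=0$, then $f\varphi$ satisfies the conditions defining $K$. The same holds for every $\varphi$ if $f(y)=0$. Theorem 1 reduces the degree of such a product to $D$, while keeping these conditions, its value at $z$, the required derivatives at $c$ and a bounded norm. We therefore treat these products as members of $K$, with $\langle u,f\varphi\rangle=\langle u,f\rangle\varphi(z)$.

**Lemma 4** *Let $d=d(N)$, and let $g\in Z_d(c)$ satisfy $|g|\lesssim1$, $|\langle u,g\rangle|\gtrsim A$ and $|D^dg(c)|\lesssim B$. Then*
$$C_{j+1}(N)\le[A]+\max\{C_j(N),\ C_j(N+1)-[B]\}.$$
*In particular,*
$$C_{j+1}(N)\le C_j(N+1)+[\delta_d]-[\sigma_d].\tag{12}$$

**Proof.** Let $u_i$ and $g_i$ be the coordinates of $u$ and $g$ along an orthonormal basis of singular vectors of $Z_d(c)$. With $\nu=N-N_{d-1}$,
$$W_N(K',c)^2=|\Omega_d|^2\sum_{|I|=\nu}\ \prod_{l\in I}\sigma_{d,l}^2\ \sum_{i\notin I}u_i^2.$$
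Some $i$ has $|u_ig_i|\gtrsim A$. If $i>\nu$, take $I=\{1,\dots,\nu\}$ to get $W_N(K',c)\gtrsim AW_N(K,c)$. If $i\le\nu$, then $|u_i|\gtrsim A\sigma_{d,i}/B$, and $I=\{1,\dots,\nu+1\}\setminus\{i\}$ gives $W_N(K',c)\gtrsim AW_{N+1}(K,c)/B$. For (12), take $A=\delta_d$ and $B=\sigma_d$, and use (7). ■

**Lemma 5** *The following estimates hold.*

*(i) $\delta_1\gtrsim\sigma_1$.*

*(ii) At a near step, $[\delta_d]\le[\sigma_d]+(d-1)p$ for $d\ge2$ and any $p\ge\max([r_j],[r_{j-1}]+2)$.*

*(iii) $[\delta_2]\le q+[\beta]$, where $\beta=\min_{|v|=1}\max\{|D^2g(c)v|:g\in Z_2(c),\ |g|\le1\}$.*

**Proof.** (i) For one choice of sign, $f=u\pm\kappa_0(c)/|\kappa_0(c)|$ has $\langle u,f\rangle\ge1$ and $|f(c)|\gtrsim r$. Take a unit $g\in Z_1(c)$ with $|\nabla g(c)|=\sigma_1$, and put
$$\psi=\langle u,f\rangle g-\langle u,g\rangle f\in K'.$$
If $|\langle u,g\rangle|$ exceeds a small multiple of $\sigma_1$, then $|\psi(c)|\gtrsim\sigma_1r$. Otherwise $|\nabla\psi(c)|\gtrsim\sigma_1$. In both cases $\sup|\psi|\gtrsim\sigma_1r$ on $B(c,\theta r)$. Genericity gives $W_1(K',c)\gtrsim\sigma_1r$, and (10) applies.

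(ii) First suppose $R\le\eta\sigma_d$. Take a unit $g\in Z_d(c)$ whose Taylor term $Q$ of degree $d$ has $|Q(e)|\gtrsim\sigma_d$ for some unit vector $e$. Let $\Pi(\zeta)$ be the orthogonal projector on $Z_d(\zeta)$, and put
$$g_\zeta=\frac{|\Omega_d(\zeta)|^2}{|\Omega_d(c)|^2}\,\Pi(\zeta)g,\qquad F(\zeta)=g_\zeta(z)=\sum_{|\gamma|\ge d}a_\gamma(\zeta)(z-\zeta)^\gamma.$$
The $a_\gamma(\zeta)$ are the Taylor coefficients of $g_\zeta$ at $\zeta$. By Cramer's rule they are polynomials of bounded degree in $\zeta$.

By (7) and the genericity of $c_j$, on $B(c_j,\varrho)$ we have $a_\gamma=O(\sigma_d)$ for $|\gamma|=d$ and $a_\gamma=O(1)$ for $|\gamma|>d$. Each differentiation of an $a_\gamma$ costs at most a factor $O(1/\varrho)$. Hence
$$\partial_e^dF(c)=(-1)^dd!\,Q(e)+O(\sigma_dR/\varrho+R).$$
For small $\eta$ this has modulus $\gtrsim\sigma_d$. So $\sup|F|\gtrsim\sigma_dr^d$ on $B(c,\theta r)$. On the same ball, with $N=N_{d-1}$, genericity gives
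$$|F(\zeta)|\le W_1(K,z)\,\frac{W_N(K',\zeta)\,W_N(K,\zeta)}{W_N(K,c)^2}\lesssim r\delta_d.$$
Thus $\delta_d\gtrsim\sigma_dr^{d-1}$, as required.

Now suppose $R>\eta\sigma_d$. Since $R\lesssim\varepsilon^2$, we have $q\le[\sigma_d]$. We claim that $[\sigma_d]\le p-1$.

For $j=0$, multiply the polynomial $g$ of Lemma 2 by $\ell^{d-1}$ to get $[\sigma_d]\le2$. For $j\ge1$, take a unit $f\in K_{j-1}$ with $|f(c)|\gtrsim r_{j-1}$. Multiply it by (11), with $e=d$, for two well separated choices of $\ell$ having $|\ell(y)|\gtrsim\varepsilon$. A unit combination of the two products vanishes at $z_{j-1}$, and its $d$th derivative at $c$ is $\gtrsim\varepsilon r_{j-1}$. This proves the claim.

Testing with $u\varphi_d$ now gives $[\delta_d]\le dq+1\le[\sigma_d]+(d-1)p$.

(iii) At $c$, write $u=a_0\kappa_0+\sum_iv_i\kappa_i+u'$ with $u'\in Z_2(c)$. Here $\kappa_i$ and $\kappa_{il}$ represent first and second partial derivatives. Genericity bounds $\partial_l\Omega_2$ by $O(|\Omega_2|/r)$ and $\partial_l(u\wedge\Omega_2)$ by $O(\delta_2|\Omega_2|/r)$. Since
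$$(u-u')\wedge\partial_l\Omega_2=-\sum_iv_i\kappa_{il}\wedge\Omega_2,$$
we obtain $r|v|\beta\lesssim\delta_2$.

Also $\nabla\varphi_1(y)=0$ gives $|\nabla\varphi_1(c)|\lesssim\varepsilon$. Testing with $u\varphi_1$ therefore yields $\varepsilon^{q+1}\lesssim\varepsilon r|v|+\delta_2$. Finally, $\nabla g(x)=\nabla g(y)=0$ for $g\in K$ implies $\beta\lesssim\varepsilon$. Multiplying the previous inequality by $\beta/\varepsilon$ gives $\beta\varepsilon^q\lesssim\delta_2$. ■

### 4.3 Comparison with the sequence $\omega$

Define
$$C_0^*(N)=\sum_{i<N}b(i),\qquad C^*_{j+1}(N)=C_j^*(N+1)+(d(N)-1)\,\omega(j).$$
Induction on $j$ gives
$$m_j^*(N+1):=C_j^*(N+1)-C_j^*(N)=b(N+j)+\sum_{N_d>N}\omega(N+j-N_d).\tag{13}$$
Taking $N=1$ and using (2), we find $C_j^*(1)=\omega(j)$.

**Lemma 6** *Let $n=2$ and $\Delta_j=\omega(j)-\omega(j-1)$. For $j\ge3$ and $N\ge3$, except when $(j,N)$ is $(3,3)$ or $(6,3)$,*
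$$\omega(j-1)+1\le(d(N)-1)\Delta_j+m_j^*(N+1).$$

**Proof.** Put $D_j=\Delta_j+m_j^*(4)-\omega(j-1)$. Formulas (2) and (13) give the following values.

| $j$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\omega(j)$ | 12 | 20 | 31 | 47 | 73 | 114 | 176 | 273 | 424 | 655 |
| $m_j^*(4)$ | 4 | 6 | 10 | 15 | 24 | 37 | 55 | 87 | 137 | 211 |
| $D_j$ | 0 | 2 | 1 | 0 | 3 | 5 | 3 | 8 | 15 | 18 |

They also show that $2\Delta_j\ge\omega(j-1)+1$ for $4\le j\le12$. For $j\ge13$ we prove this inequality and $D_j\ge1$ by induction.

Write $\Delta_i=b(i)+\omega(i-3)+\omega(i-6)+T(i)$, where $T(i)=\sum_{d\ge3}\omega(i-N_d)$ is nondecreasing. Termwise comparison gives $T(j-2)\le\Delta_{j-9}$. Since $m_j^*(4)\ge\omega(j-3)+\omega(j-7)$,
$$\begin{aligned}D_j&\ge\Delta_j-\Delta_{j-1}-\Delta_{j-2}+\omega(j-7)\\&\ge\Delta_{j-3}-\Delta_{j-5}-\omega(j-8)-T(j-2)-6\\&\ge\omega(j-6)-2\omega(j-8)-9.\end{aligned}$$
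The last expression equals $2$ for $j=13$. For $j\ge14$ it is at least $\omega(j-8)/4-9>1$, by the induction hypothesis. Termwise comparison, with $\omega(j-6)-\omega(j-7)\ge3$, also gives $\Delta_j\ge m_j^*(4)$. Hence $2\Delta_j\ge\omega(j-1)+1$.

This settles $N=3$, and also $N\ge6$ when $j\ge4$. For $N=4,5$, formula (13) gives
$$m_j^*(N+1)\ge m_j^*(4)+\Delta_{j-2}-b(j+3)\ge m_j^*(4)+1,$$
which suffices because $D_j\ge0$. For $j=3$ and $N\ge6$ we need $9\le4(d(N)-1)+m_3^*(N+1)$. This holds since $m_3^*(N+1)\ge3$ when $d(N)=3$. ■

**Proof of Theorem 3.** We prove by induction on $j$ that
$$C_j(N)\le C_j^*(N).\tag{14}$$
The range is $N\le k+6-j$ in case (a), and $N\le k+1-j$ otherwise. Lemma 2 is the case $j=0$. Assume (14) up to $j$, and let $d=d(N)$. Then $[r_j]\le\omega(j)$ and $[r_{j-1}]\le\omega(j)-2$.

*Near steps, and all steps when $d=1$.* Here (14) for $j+1$ follows from (12) and Lemma 5(i), (ii), with $p=\omega(j)$.

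From now on the step is far and $d\ge2$, so that $q\le\omega(j)-2$.

*Far steps with $j\le n-2$.* Let $g$ be as in Lemma 2, let $v$ be a unit vector, and put $\ell(\zeta)=v\cdot(\zeta-c)$. Then $|D^2(g\ell)(c)v|\ge|\nabla g(c)|$, so $\beta\gtrsim\varepsilon^2$. Lemma 5(iii) gives $[\delta_2]\le\omega(j)$. For $d\ge3$, multiply a unit element of $Z_2(c)$ attaining $\delta_2$ by $\varphi_{d-2}$. This gives
$$[\delta_d]\le\omega(j)+(d-2)q+1\le(d-1)\omega(j).$$
In both situations (12) proves (14).

In cases (b) and (c), $d\ge2$ forces $n+1\le N\le k-j$. So the only remaining possibility is a far step with $n-1\le j\le k-n-1$. If one occurs, we stop the construction there. The next three paragraphs complete the induction in case (a).

*Far steps with $n=2$ and $j=1,2$.* Apply Lemma 4 to $g\varphi_{d-1}$, where $g$ is a unit element of $Z_1(c)$ attaining $\delta_1$, and take $B=\sigma_1$. With Lemma 5(i) we get
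$$C_{j+1}(N)\le(d-1)q+1+\max\{C_j(N)+m_j(2),\ C_j(N+1)\}.$$
The second alternative is at most $C^*_{j+1}(N)$. For the first, (9) and $m_{j-1}(2)\ge2$ give
$$q+m_j(2)\le C_{j-1}(1)+m_{j-1}(3)\le C_{j-1}(3)-2\le\omega(j+1)-2.$$
So it suffices that $\Delta_{j+1}-1\le2(d-2)+m_j^*(N+1)$. The left side is $1$ for $j=1$ and $3$ for $j=2$. By (13), $m_1^*(N+1)\ge2$ and $m_2^*(N+1)\ge3$ when $d=2$, while $m_2^*(N+1)\ge2$ when $d=3$. The inequality follows.

*Far steps with $n=2$ and $j\ge3$.* Lemma 4, applied to $u\varphi_d$ with $B=r$, gives
$$C_{j+1}(N)\le dq+1+\max\{C_j(N),\ C_j(N+1)-[r]\}.$$
Since $q\le\min([r],\omega(j-1))$, the second alternative is at most $C_{j+1}^*(N)$. By Lemma 6 so is the first, unless $N=3$ and $j\in\{3,6\}$.

*The two exceptions.* In the plane, the symmetric matrices annihilating a given unit vector form a line. Hence $\beta\gtrsim\sigma_{2,2}$, and Lemma 5(iii) gives $[\delta_2]\le q+m_i(5)$ at every step $i$. Abbreviate $C=C_{j-1}$ and $m=m_{j-1}$. At step $j$ we also have $[\delta_2]\le2q+1$, so (9) gives
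$$[\delta_2]\le\omega(j-1)+\mu,\qquad\mu=\min\{\omega(j-1)+1,\ m(6)\}.$$
We now use (10) at steps $j-1$ and $j$. If step $j-1$ was far, then
$$C_{j+1}(3)\le C(3)+m(5)+\omega(j-2)+\omega(j-1)+\mu\le C(6)+\omega(j-2)+\omega(j-1).$$
If it was near, Lemma 5(ii) and $2m(4)+\mu\le C(6)-C(3)$ give
$$C_{j+1}(3)\le C(3)+m(4)+\mu+2\omega(j-1)\le\tfrac12\big(C(3)+C(6)+\omega(j-1)+1\big)+2\omega(j-1).$$
For $j=3$ we have $C(3)\le20$ and $C(6)\le33$, and both bounds are at most $47=C_4^*(3)$. For $j=6$ we have $C(3)\le73$ and $C(6)\le122$, and the bounds are at most $173$ and $175.5$, below $176=C_7^*(3)$. This completes the induction.

*The error at one scale.* If the construction reaches $j=k$, then $[r_k]\le\omega(k)$. One more correction (8) puts the root at distance at least $\theta r_k/2\ge\varepsilon^{\omega(k)+o(1)}$ from the output.

If it stops at a far step $j$, a correction (8) puts the root at distance $\gtrsim\varrho\ge\varepsilon^{\omega(j-1)+o(1)}$ from $z_j$. This also holds for a node that was replaced in Section 4.1, since $W_1(K_j,\cdot)$ has no zero in $B(c_j,\eta\varrho)$ when $\eta$ is small. In either event we choose the final root different from all points evaluated so far.

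*A single system.* Start from the identity map, and repeat the construction in stages $i=1,2,\dots$, each time taking the previous result as $G_0$. At stage $i$ make three choices in turn:

1. Choose $\chi$ with support disjoint from all points evaluated at earlier stages.
2. Choose $\theta$ so that the total correction has $C^i$ norm at most $2^{-i-2}$.
3. Choose $\varepsilon_i$ so small that the $o(1)$ above is less than $1/i$. Also make $\varepsilon_i$ and the displacement of the root less than $2^{-i-2}$ times every earlier scale and every earlier error.

The maps converge to a $C^\infty$ map $G$ with $|G'-I|\le\frac14$, whose root $\alpha$ is simple. All recorded answers remain valid for $G$. The starting points satisfy $|x_i-\alpha|\asymp\varepsilon_i$, and each recorded error is reduced by at most a half.

One of the finitely many outcomes occurs at infinitely many stages. Hence either the output has order at most $\omega(k)$, or some $z_j$ with $n-1\le j\le k-n-1$ has order at most $\omega(j-1)$. The latter outcome does not arise in cases (a) and (b), and it is excluded by hypothesis in case (c). ■

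## 5 Computational Efficiency

Table 1 compares the orders obtained from two Jacobians and $k+1$ function values. Its entries are theoretical values, and no floating-point experiments are reported. The bold entries are exact maxima for the data (1), by Theorems 2 and 3.

Table 1: Comparison of orders of convergence

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Sivakumar and Jayaraman [12] | 6 | 8 | 10 | 12 | 14 | 16 | 18 | 20 |
| Reported in [8] | 5 | 8 | 11 | 14 | 17 | 20 | 23 | 26 |
| Two Shamanskii cycles | 4 | 6 | 9 | 12 | 16 | 20 | 25 | 30 |
| New solver, $n=3$ | **6** | **8** | **10** | **14** | **20** | 28 | 40 | 56 |
| New solver, $n=2$ | **6** | **8** | **12** | **20** | **31** | **47** | **73** | **114** |
| Upper bound from [2] | 8 | 16 | 32 | 64 | 128 | 256 | 512 | 1024 |

Ostrowski's efficiency index of a method of order $p$ using (1) is $EI=p^{1/(2n^2+(k+1)n)}$. The ratio of the logarithms of the indices of the new solver and of the method of [12] is at least
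$$\frac{\log\omega(k)}{\log(2k+4)},$$
which exceeds one for every $k>n$.

By (2), the generating function of $\omega$ is $\sum_kb(k)t^k\big/\big(1-\sum_dt^{N_d}\big)$. Its only pole of least modulus is simple and positive. So $\omega(k)$ is asymptotic to a constant times $\lambda^k$, where $\sum_d\lambda^{-N_d}=1$, and the ratio above tends to infinity with $k$. Keeping only the terms $d=0,1$ would give the smaller secant order.

Two restrictions should be kept in mind. First, the solver factors only one Jacobian, but computing the interpolants $P_j$ becomes expensive as $n$ and $k$ grow. The gain therefore matters when evaluations of $G$ dominate the cost. Second, Theorem 3 concerns the placement of the Jacobians used in [12]. For large $n$ and moderate $k$, evaluating the second Jacobian later can give a higher order, as the Shamanskii row shows.

## 6 Conclusion

The evaluations from which order $2k+4$ was obtained in [12] support the order $\omega(k)$ defined by (2), and $2k+4$ is maximal for them exactly when $k\le n$. The order $\omega(k)$ is the exact maximum over all Jarratt-type solvers for two equations and every $k$, and for $n$ equations when $k<2n$. For $n\ge3$ and $k\ge2n$ we have not proved unconditional maximality. Theorem 3(c) shows that a better solver would have to evaluate $G$ at some point $z_j$ whose order was already attainable one evaluation earlier.
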